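\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rema}[thm]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\C{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\conv{\operatorname{conv}}
\def\Reg{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Often Must the Proximal Function of Adaptive ADMM Change?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Adaptive stochastic ADMM solves two proximal subproblems per round. The matrix of one changes in every round, and the matrix of the other never changes. A constraint set handled by the first yields feasible iterates with the AdaGrad regret. A set handled by the second needs only one matrix, but the iterates that incur the loss are then feasible only on average.\\

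\noindent We determine what can be achieved between these extremes. Suppose a deterministic method plays $T$ feasible points in $[-1,1]^d$, solves $k$ subproblems per round, and sets their matrix at most $K$ times. We prove that its worst-case regret exceeds the diagonal AdaGrad bound by a factor of order at least
\[
\max\big\{1,\ \min\{(T/(kK))^{1/4},\ (d/K)^{1/6}k^{-1/2}\}\big\},
\]
even with arbitrary full matrices. An algorithm with diagonal matrices attains this factor up to a logarithm. Thus about $\min\{T/k,\,d/k^3\}$ matrices are necessary and sufficient to keep the adaptive bound.
\end{abstract}

\section{Introduction}
Online and stochastic versions of the Alternating Direction Method of Multipliers (ADMM) process one example per round~\cite{wang,ouyang,suzuki}. Zhao, Yang, Zhang and Li~\cite{zhao} equipped them with the proximal functions of AdaGrad~\cite{duchi,mcmahan}. In the diagonal version of their method, Ada-SADMM, the leading term of the regret is
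\[
S=\sum_{i=1}^d\|g_{1:T,i}\|,
\]
where $g_{1:T,i}$ collects the $i$-th coordinates of the subgradients. When the gradients are sparse, this can be $\sqrt d$ times smaller than the Euclidean bound.

The improvement has a cost. With a fixed proximal matrix, a factorization or a specialized solver can be prepared once. An adaptive matrix presents a new subproblem in every round. The splitting in Ada-SADMM suggests a way around this. Only the $w$-step uses the adaptive matrix, so a difficult constraint or regularizer can be moved to the $v$-step, whose matrix is fixed. The analysis in~\cite{zhao} still gives the term $S$, but it controls only the norm of the \emph{averaged} residual $w_t-v_t$. We ask whether the same regret is possible with a feasible point in every round and, if not, how many changes of the matrix make it possible.

Several results suggest that few changes might do. Feinberg et al.~\cite{feinberg} describe a setting in which skipping AdaGrad's matrix updates costs only a logarithm. Bai, Zhang and Zhang~\cite{bai} obtain the regret of the Online Newton Step with one Euclidean projection per round. Combettes, Spiegel and Pokutta~\cite{combettes} replace AdaGrad's projections by a few Frank--Wolfe steps. In the other direction, Sinha~\cite{sinha}, Weibel et al.~\cite{weibel} and Aggarwal~\cite{aggarwal} recently proved sharp regret lower bounds for \emph{linear} minimization oracles, of order $T^{3/4}$ for one call per round. Those bounds do not extend to proximal steps, since one Euclidean projection per round gives regret $O(\sqrt T)$ in their setting.\\

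\noindent\textbf{Our contribution}. Let $\cR(d,T,K,k)$ be the smallest factor $r$ for which a deterministic method can guarantee regret $r(1+S)$ with $K$ matrices and $k$ proximal steps per round. We prove, for all values of the four parameters and with absolute constants $c,C>0$, that
\begin{equation}\label{eq:main}
c\,\Lambda\le \cR(d,T,K,k)\le C\,\Lambda\log^{5/6}(3dT),\qquad
\Lambda=\max\Big\{1,\ \min\Big\{\Big(\frac{T}{kK}\Big)^{1/4},\Big(\frac{d}{k^3K}\Big)^{1/6}\Big\}\Big\}.
\end{equation}
With one step per round and $T\le d$, a constant factor therefore requires a new matrix in a constant fraction of all rounds. With one step per round, a single matrix and $T\ge d^{2/3}$, the optimal factor is $d^{1/6}$ up to the logarithm.

The lower bound uses a resisting oracle~\cite{nemirovsky}; see~\cite{woodworth} for such arguments with Euclidean proximal oracles. As in~\cite{sinha}, a comparator stays ahead of all points the learner can play. As in~\cite{jaggi,lan13}, a simplex forces the learner to average many oracle answers. The new ingredients are a construction in which an exact projection in any metric uncovers at most one new vertex, and a simplex that is small in the learner's matrix but visible to sparse gradients. The upper bound adapts the recent level methods with Steiner points~\cite{mrg,mrbgm,loginov} to the dual of a proximal step.\\

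\noindent\textbf{Organization}. Section 2.1 fixes the model. Sections 2.2--2.4 give the algorithm and the upper bound. Section 2.5 proves the lower bound and depends only on Section 2.1. Section 3 states what remains open.

\section{Adaptive Regret with Few Proximal Functions}

\subsection{Problem Formulation}
Let $\W\subseteq[-1,1]^d$ be a nonempty compact convex set and let $\varphi$ be a continuous convex function on it. We write $\ip{x}{y}_M=x^\top My$ and $\|x\|_M^2=\ip xx_M$. Norms without a subscript are Euclidean, or operator norms for matrices.

The learner knows $d,T,K,k$. It holds a positive definite matrix $M$, which it chooses at the start and may replace at most $K-1$ times, at moments of its choice. It accesses $(\W,\varphi)$ only through \emph{calls}. A call specifies $\theta\in\R^d$ and $\beta>0$, and returns the minimizer and the value of
\begin{equation}\label{eq:call}
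\min_{w\in\W}\ \varphi(w)+\ip{\theta}{w}+\frac\beta2\|w\|_M^2 .
\end{equation}
Rescaling $M$ is thus free. For the constraint $Aw+Bv=b$ of~\cite{zhao}, the $w$-step has the form~\eqref{eq:call} with matrix $H_t/\eta+\beta A^\top A$, and the $v$-step has this form with matrix $B^\top B$ when $B$ is injective.

In round $t$ the learner makes at most $k$ calls and plays $w_t\in\W$. It then receives a subgradient $g_t$ of an arbitrary convex loss $\ell_t$ at $w_t$, with $\|g_t\|_\infty\le1$. All other computation is free. The regret is
\[
\Reg=\max_{u\in\W}\sum_{t=1}^T\big[\ell_t(w_t)+\varphi(w_t)-\ell_t(u)-\varphi(u)\big].
\]
We define $\cR(d,T,K,k)$ as the infimum of all $r$ such that some deterministic learner has $\Reg\le r(1+S)$ on every instance. Throughout, $L=\log(3dT)$.

\subsection{Algorithm}
The algorithm follows the regularized leader on blocks of $b$ rounds, with AdaGrad regularizers~\cite{duchi,orabona}. Let $J=\lceil T/b\rceil$ and $t_j=\min\{jb,T\}$. Let $G_j$ be the sum of the subgradients in block $j$, and let $s_j\in\R^d$ have coordinates $\|g_{1:t_j,i}\|$. For $1\le j\le J$ define
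\[
H_j=\sqrt b\,\Big(\diag(s_j)+\frac{1+\|s_j\|_1}{d}\,I\Big),\qquad
F_j(w)=\ip{G_1+\dots+G_j}{w}+t_j\varphi(w)+\frac12\|w\|_{H_j}^2 .
\]
We need points $x_j\in\W$ with
\begin{equation}\label{eq:acc}
F_j(x_j)\le\min_\W F_j+\tr(H_j)/J .
\end{equation}
The matrix $H_j$ changes in every block, but the calls use an older matrix $M$. Section 2.4 chooses $b$ and shows how to reach~\eqref{eq:acc} with such calls.

\begin{algorithm}[htpb]
\caption{Adaptive regularization with at most $K$ proximal matrices.}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialize:} $\kappa=\min\{1,4L/K\}$ and $M=(\sqrt b/d)I$.
\STATE With one call, compute $x_{-1}=x_0=\arg\min_{w\in\W}\varphi(w)+\|w\|^2/(2dT)$.
\FOR{$j=1,\dots,J$}
\STATE Play $x_{j-2}$ in every round of block $j$;
\IF{$2\le j\le J-1$}
\STATE If $\kappa<1$ and $\tr H_{j-1}>(1+\kappa)\tr M$, replace $M$ by $H_{j-1}$;
\STATE Use the $kb$ calls of this block to find $x_{j-1}$ satisfying~\eqref{eq:acc};
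\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We first show that blocking, delay and inexactness together cost a factor of order $\sqrt b$.

\begin{lemma}\label{lem:regret}
If~\eqref{eq:acc} holds for $1\le j\le J-2$, then Algorithm~\ref{alg} has $\Reg\le16\sqrt b\,(1+S)$.
\end{lemma}
\begin{proof}
By convexity it suffices to treat linear losses, and we may assume $\min_\W\varphi=0$. For indices $j\ge1$ with $j>J-2$, let $x_j$ minimize $F_j$. Put $F_0=0$, $H_0=H_{-1}=0$, $b_j=t_j-t_{j-1}$, $\Delta_j=x_j-x_{j-1}$ and $\tau=\tr H_J=\sqrt b(1+2S)$.

For $j\ge2$, let $x^*$ minimize $F_{j-1}$. Strong convexity and~\eqref{eq:acc} give $\|x_{j-1}-x^*\|^2_{H_{j-1}}\le2\tau/J$. Hence
\[
F_{j-1}(x_j)-F_{j-1}(x_{j-1})\ge\tfrac12\|x_j-x^*\|_{H_{j-1}}^2-\tau/J\ge\tfrac14\|\Delta_j\|^2_{H_{j-1}}-2\tau/J .
\]
Since $H_j\succeq H_{j-1}$, every $u\in\W$ satisfies
\begin{align}
\sum_j\big[\ip{G_j}{x_j}+b_j\varphi(x_j)\big]
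&\le\sum_j\big[F_j(x_j)-F_{j-1}(x_j)\big]
=F_J(x_J)-\sum_j\big[F_{j-1}(x_j)-F_{j-1}(x_{j-1})\big]\notag\\
&\le\sum_j\big[\ip{G_j}{u}+b_j\varphi(u)\big]+\tfrac52\tau-\tfrac14\sum_j\|\Delta_j\|^2_{H_{j-1}}.\label{eq:btl}
\end{align}
It remains to replace $x_j$ by the point $x_{j-2}$ that is played. Young's inequality gives
\[
\ip{G_j}{x_{j-2}-x_j}\le4\|G_j\|^2_{H_j^{-1}}+\tfrac18\|\Delta_j\|^2_{H_j}+\tfrac18\|\Delta_{j-1}\|^2_{H_j}.
\]
We have $G_{j,i}^2\le b(s_{j,i}^2-s_{j-1,i}^2)\le2b\,s_{j,i}(s_{j,i}-s_{j-1,i})$, so $\sum_j\|G_j\|^2_{H_j^{-1}}\le2\sqrt b\,S\le\tau$. For $l\in\{j-1,j\}$, the bound $\|\Delta_l\|_\infty\le2$ gives $\|\Delta_l\|^2_{H_j}\le\|\Delta_l\|^2_{H_{l-1}}+4\tr(H_j-H_{l-1})$. Therefore
\begin{equation}\label{eq:stab}
\sum_j\ip{G_j}{x_{j-2}-x_j}\le\tfrac{11}2\tau+\tfrac14\sum_j\|\Delta_j\|^2_{H_{j-1}}.
\end{equation}
Finally, $\varphi(x_0)\le1/(2T)$ and $b_{j+2}\le b_j$, so $\sum_jb_j\varphi(x_{j-2})\le\frac12+\sum_jb_j\varphi(x_j)$. Adding this to~\eqref{eq:btl} and~\eqref{eq:stab} gives $\Reg\le8\tau+\frac12\le16\sqrt b(1+S)$.
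\end{proof}

\subsection{Diagonal Matrix Proximal Functions: The Upper Bound}
The number of calls needed for~\eqref{eq:acc} will depend on the trace of the part of $H_j$ that $M$ misses. We use the movement bound for Steiner points of Bubeck et al.~\cite{bubeck}, in the following form.

\begin{lemma}\label{lem:steiner}
Let $Q\succeq0$. There is a rule selecting a point $c(\C)$ in every nonempty compact convex set $\C\subset\R^d$ such that, for nested sets $\C_0\supseteq\dots\supseteq\C_n$ inside a ball of radius $R$,
\[
\sum_{j=1}^n\|c(\C_j)-c(\C_{j-1})\|_Q\le4R\sqrt{\tr(Q)\log(2n)} .
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be a standard Gaussian vector and let $h$ be the support function of $Q^{1/2}\C$. The Steiner point $\E[h(\gamma)\gamma]=\E\nabla h(\gamma)$ lies in $Q^{1/2}\C$. Let $c(\C)$ be a preimage of it in $\C$. For suitable unit vectors $a_j$, the sum in question is
\[
\E\sum_j(h_{j-1}-h_j)(\gamma)\ip{\gamma}{a_j}\le\E\Big[(h_0-h_n)(\gamma)\max_j|\ip\gamma{a_j}|\Big],
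\]
because $h_{j-1}\ge h_j$. Here $(h_0-h_n)(\gamma)\le2R\|Q^{1/2}\gamma\|$. Since $\E\exp(\ip\gamma{a_j}^2/4)=\sqrt2$, Jensen's inequality gives $\E\max_j\ip\gamma{a_j}^2\le4\log(2n)$. Apply Cauchy--Schwarz.
\end{proof}

Part (a) of the next lemma is the generalized Frank--Wolfe method~\cite{bach}. Part (b) applies an accelerated level method~\cite{lan15} with Steiner points~\cite{mrbgm,loginov} to the dual problem.

\begin{lemma}\label{lem:solve}
Let $M$ be the current matrix, let $D\succeq0$ be diagonal, and let $\beta,t>0$. Put
\[
F(w)=\ip Gw+t\varphi(w)+\tfrac12\|w\|^2_{\beta M+D},
\]
and let $\nu\ge\max\{1,\tr((\beta M)^{-1}D)\}$. Given a point of $\W$, one can find $w\in\W$ with
\begin{itemize}
\item[(a)] $F(w)-\min_\W F\le8\tr(D)/n$, using $n\ge1$ calls;
\item[(b)] $F(w)-\min_\W F\le\delta\tr D$, using $O\big((\nu\log3\nu)^{1/3}\log(3\nu/\delta)\big)$ calls, for any $\delta\in(0,1]$.
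\end{itemize}
\end{lemma}
\begin{proof}
Write $F=\chi+\frac12\|\cdot\|_D^2$. One call minimizes $\chi$ plus any linear function over $\W$. In particular, we may assume $D\ne0$.

(a) Starting from $w_0\in\W$, let $v_i$ minimize $\chi+\ip{Dw_i}{\cdot}$, and put $w_{i+1}=(1-\gamma_i)w_i+\gamma_iv_i$ with $\gamma_i=2/(i+2)$. By convexity and $\|v_i-w_i\|_D^2\le4\tr D$, the errors $e_i=F(w_i)-\min F$ satisfy $e_{i+1}\le(1-\gamma_i)e_i+2\gamma_i^2\tr D$. Induction gives $e_n\le8\tr(D)/(n+2)$.

(b) Let $w(y)$ minimize $\chi+\ip{D^{1/2}y}{\cdot}$ over $\W$, and let $-\Psi(y)$ be the minimum value. Since $\chi$ is $1$-strongly convex for $\|\cdot\|_{\beta M}$, the function $\Psi$ is convex, $\nabla\Psi(y)=-D^{1/2}w(y)$, and
\begin{equation}\label{eq:smooth}
\Psi(y')\le\Psi(y)+\ip{\nabla\Psi(y)}{y'-y}+\tfrac12\|y'-y\|_Q^2,\qquad Q=D^{1/2}(\beta M)^{-1}D^{1/2},\quad\tr Q\le\nu .
\end{equation}
The function $\Phi(y)=\frac12\|y\|^2+\Psi(y)$ is $1$-strongly convex and $(1+\nu)$-smooth. For $w\in\W$ we have $F(w)+\Phi(y)\ge\frac12\|y-D^{1/2}w\|^2$, with equality at $w=w(y)$. Hence
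\[
F(w(y))-\min F\le\tfrac12\|\nabla\Phi(y)\|^2\le(1+\nu)(\Phi(y)-\min\Phi).
\]
Also $\Phi(0)-\min\Phi\le\frac12\|\nabla\Phi(0)\|^2\le\frac12\tr D$. Put $B=(\nu\log3\nu)^{1/3}\ge1$. It now suffices to turn a point $u_0$ with $\Phi(u_0)-\min\Phi\le\Delta$ into one with error at most $3\Delta/4$, using $O(B)$ calls.

Let $\alpha=1/B$ and $\lambda=\Phi(u_0)-\Delta/2$. Let $\C_0$ be the ball of radius $\sqrt{2\Delta}$ around $u_0$, which contains the minimizer of $\Phi$. Write $c_j=c(\C_j)$. Step $j$ sets
\[
y_j=(1-\alpha)u_{j-1}+\alpha c_{j-1},\qquad
\Phi_j(y)=\tfrac12\|y\|^2+\Psi(y_j)+\ip{\nabla\Psi(y_j)}{y-y_j},\qquad
\C_j=\C_{j-1}\cap\{\Phi_j\le\lambda\}.
\]
Each $\Phi_j$ is convex and lies below $\Phi$. If $\C_j$ is empty, then $\min\Phi>\lambda$ and we return $u_0$. Otherwise let $u_j$ be the better of $u_{j-1}$ and $(1-\alpha)u_{j-1}+\alpha c_j$, and return it if $\Phi(u_j)\le\lambda+\Delta/4$. Either returned point has error at most $3\Delta/4$, and a step takes two calls.

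Suppose $n$ steps pass without a return. The numbers $e_j=\Phi(u_j)-\lambda$ are nonincreasing and lie in $(\Delta/4,\Delta/2]$. By~\eqref{eq:smooth} and the convexity of $\Phi_j$,
\[
e_j\le(1-\alpha)e_{j-1}+\tfrac12\alpha^2\|c_j-c_{j-1}\|_Q^2 .
\]
A step with $\|c_j-c_{j-1}\|_Q^2\le\Delta/(4\alpha)$ gains at least $\alpha\Delta/8$, so there are at most $2/\alpha$ such steps. By Lemma~\ref{lem:steiner}, there are at most $12\sqrt{\alpha\nu\log(2n)}$ other steps. Since $B\le3\nu$, the number $x=n/B$ satisfies $x\le2+12\sqrt{1+\log(2x)}$ whenever $x\ge1$. This forces $n<30B$.
\end{proof}

These lemmas give the upper half of~\eqref{eq:main}.

\begin{thm}\label{thm:upper}
For a suitable $b$, Algorithm~\ref{alg} uses at most $K$ matrices, all diagonal, makes at most $k$ calls per round, and has $\Reg=O(\Lambda L^{5/6})(1+S)$.
\end{thm}
\begin{proof}
If $\kappa=1$, the matrix is never replaced. If $\kappa<1$, each replacement multiplies $\tr M$ by more than $1+\kappa$, and $\sqrt b\le\tr M\le\sqrt b\,e^L$. There are then at most $2L/\kappa=K/2\le K-1$ replacements.

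When $x_j$ is computed, we can write $H_j=\beta M+D$ with $D\succeq0$ diagonal and
\[
\tr D\le\kappa\tr H_j,\qquad\tr((\beta M)^{-1}D)\le2\kappa d .
\]
For $\kappa=1$, take $D=\sqrt b\diag(s_j)$. For $\kappa<1$, take $\beta=1$ and use $\tr D\le\kappa\tr M$ and $M\succeq\frac{\tr M}{2d}I$.

By Lemma~\ref{lem:solve}(a), any number of calls that is at least $8\kappa J$ achieves~\eqref{eq:acc}. By Lemma~\ref{lem:solve}(b) with $\delta=1/T$, so do $n_0=O((1+\kappa d)^{1/3}L^{4/3})$ calls. Set
\[
b=\big\lceil\min\{4\sqrt{\kappa T/k},\ n_0/k\}\big\rceil .
\]
If $J\le2$, there is nothing to compute. Otherwise $J\le2T/b$, and so $kb\ge\min\{8\kappa J,n_0\}$. Finally, $\kappa\le4L/K$ gives $b=O(\Lambda^2L^{5/3})$, and Lemma~\ref{lem:regret} applies.
\end{proof}

\subsection{Full Matrix Proximal Functions: The Lower Bound}
We now let the learner use any positive definite matrices. We take $\varphi=0$, so a call is the $M$-projection of the point $q=-M^{-1}\theta/\beta$ onto $\W$.

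The set $\W$ is built along a path of orthogonal steps, and the comparator is the end of the path. Each call uncovers one point, which is the midpoint of the next step displaced by a vertex of a simplex. An average of a few recent points retains much of this displacement. An average of many points lags behind on the path. The losses penalize both.

The first lemma places a simplex in any large subspace so that few coordinates suffice to detect the displacement. Its random choice of coordinates is in the spirit of restricted invertibility~\cite{bt}. From now on, $m\ge1$ is a power of two and $\varepsilon=2^{-8}/\sqrt m$.

\begin{lemma}\label{lem:simplex}
Let $d\ge2^{18}m^3$ and let $\cE\subseteq\R^d$ be a subspace of dimension at least $d/4$. There are vectors $z_1,\dots,z_{4m}\in\cE$ and a set $\mathcal I$ of fewer than $4m$ coordinates such that
\[
\sum_lz_l=0,\qquad\|z_l\|_\infty\le\tfrac12,\qquad\|z_l\|\le\sqrt m/8,
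\]
and the following holds. For every $U\subseteq\{1,\dots,4m\}$ with $|U|\le m$, there is a vector $f_U$ supported on $\mathcal I$ with
\[
\|f_U\|^2\le\frac1{4m},\qquad\ip{f_U}{z_l}\ge\varepsilon\ \text{ for }l\in U,\qquad\ip{f_U}{z_l}\ge-\varepsilon\ \text{ for all }l .
\]
\end{lemma}
\begin{proof}
Put $s=4m$ and let $\Pi$ be the orthogonal projector onto $\cE$. Its rows have norm at most $1$ and its trace is at least $d/4$. So at least $d/8$ coordinates $c$ have $\Pi_{cc}\ge1/8$. Draw $c_1,\dots,c_{s-1}$ independently and uniformly from these coordinates. Then $\E\,\Pi_{xc_i}^2\le8/d$ for every row $x$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:off}
\Big(\sum_{i\ne j}\Pi_{c_ic_j}^2\Big)^{1/2}\le\frac{4s}{\sqrt d}\le\frac1{32\sqrt m}.
\end{equation}
Let $\omega=d^{1/6}\ge8$. Since $\omega^a\le1+\omega a$ for $a\in[0,1]$, each row $x$ satisfies
\[
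\Pr\Big[\sum_i|\Pi_{xc_i}|>7\Big]\le\omega^{-7}\exp\big(s\omega\sqrt{8/d}\big)\le e\,d^{-7/6}.
\]
These probabilities sum to at most $e/8<1/2$. Fix a draw for which~\eqref{eq:off} holds and all the row sums are at most $7$. The $c_i$ are distinct by~\eqref{eq:off}. Let $\mathcal I$ be the set they form.

Let $a_1,\dots,a_s\in\{\pm1\}^{\mathcal I}$ be the rows of the Sylvester--Hadamard matrix of order $s$ with its constant column deleted. They sum to zero, and $\ip{a_l}{a_{l'}}=s\mathbf 1_{l=l'}-1$. Define
\[
z_l=2^{-7}\,\Pi\sum_{c\in\mathcal I}\frac{a_{l,c}}{\Pi_{cc}}\,e_c ,
\]
where $e_c$ is a coordinate vector. Then $\sum_lz_l=0$, $\|z_l\|_\infty\le2^{-7}\cdot8\cdot7\le\frac12$ and $\|z_l\|\le2^{-7}\cdot8\sqrt s=\sqrt m/8$. The restriction of $z_l$ to $\mathcal I$ is $2^{-7}(a_l+Na_l)$, where $N$ has zero diagonal and off-diagonal entries $\Pi_{cc'}/\Pi_{c'c'}$. By~\eqref{eq:off}, $\|N\|\le1/(4\sqrt m)$.

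Enlarge $U$ to size $m$ and put $f_U=\sum_{l\in U}a_l/(s\sqrt m)$. Then $\|f_U\|^2=(s-m)/s^2\le1/s$. The product $\ip{f_U}{a_l}$ equals $3/(4\sqrt m)$ for $l\in U$ and $-1/(4\sqrt m)$ otherwise. Since $|\ip{f_U}{Na_l}|\le1/(4\sqrt m)$, the claim follows.
\end{proof}

A projection tends to average many vertices, which would remove the displacement in a single call. The next lemma prevents this by placing all unseen vertices half a step farther along the path.

\begin{lemma}\label{lem:call}
Let $\C$ be a compact convex set, possibly empty, let $P$ be a polytope of $M$-diameter at most $\Delta$, and let $\sigma,q\in\R^d$. Suppose that $p$ is $M$-orthogonal to $\C$, $P$, $\sigma$ and $q$, and that $\|p\|_M\ge4\Delta$. Then $P$ has a vertex $z$ such that, with $x=\sigma+p/2+z$, the $M$-projection $u$ of $q$ onto $\conv(\C\cup\{x\})$ satisfies
\[
\ip{q-u}{\sigma+p+z'-u}_M\le0\qquad\text{for all }z'\in P .
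\]
\end{lemma}
\begin{proof}
All norms and inner products in this proof are those of $M$. Project $q$ onto the larger set $\conv(\C\cup(\sigma+p/2+P))$, and write the result as
\[
\bar u=(1-\lambda)y+\lambda(\sigma+p/2+\bar z),\qquad y\in\C,\quad\bar z\in P,\quad\lambda\in[0,1],
\]
with $\lambda=1$ if $\C$ is empty. Let $z$ be a vertex maximizing $\ip{q-\bar u}{\cdot}$ over $P$. The point $\tilde u=\bar u+\lambda(z-\bar z)$ lies in $\conv(\C\cup\{x\})$, and $\ip{q-\bar u}{\tilde u-\bar u}\ge0$. Since $u$ belongs to the larger set,
\[
\|q-\bar u\|^2+\|u-\bar u\|^2\le\|q-u\|^2\le\|q-\tilde u\|^2\le\|q-\bar u\|^2+\lambda^2\Delta^2 .
\]
Thus $\|u-\bar u\|\le\lambda\Delta$. Using $\ip{\bar u}p=\lambda\|p\|^2/2$ and the choice of $z$, we get
\[
\ip{q-u}{p}\le-\lambda\|p\|\big(\|p\|/2-\Delta\big)\le-4\lambda\Delta^2,\qquad
\ip{q-u}{z'-z}\le\ip{\bar u-u}{z'-z}\le\lambda\Delta^2 .
\]
Now write $\sigma+p+z'-u=(x-u)+p/2+(z'-z)$ and use $\ip{q-u}{x-u}\le0$.
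\end{proof}

We use one path for the whole run, and a new simplex for each matrix.

\begin{thm}\label{thm:instance}
Let $d=2^{18}Km^3$ and $kT\le Km^2$. For every deterministic learner with $K$ matrices and $k$ calls per round, there are a polytope $\W\subseteq[-1,1]^d$, a point $w_*\in\W$ and linear losses $\ip{g_t}{\cdot}$ with $\|g_t\|_\infty\le1$ such that
\[
\ip{g_t}{w_t-w_*}\ge\frac{2^{-8}}{\sqrt m}\quad\text{for every }t\le T,\qquad\text{and}\qquad1+S\le2^{12}\sqrt{KT}.
\]
Moreover, $\|g_t\|\le5/\sqrt m$ and $\|w_*\|^2\le3Km^3$.
\end{thm}
\begin{proof}
We simulate the learner while maintaining a point $\sigma$, a list $\cL$ of vectors, and the convex hull $\C$ of certain points called \emph{atoms}. Initially $\sigma=0$, and $\cL$ and $\C$ are empty. An \emph{increment of length $r$} is a vector $p$ such that
\[
p\perp\cL,\qquad p_c=0\ \text{ whenever }|\sigma_c|>\tfrac14,\qquad\|p\|=r,\qquad\|p\|_\infty\le2r/\sqrt d .
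\]
To \emph{take} an increment means to put it in $\cL$ and add it to $\sigma$. There are three kinds of events.
\begin{enumerate}
\item \emph{The learner sets a matrix $M$}, which starts an \emph{epoch}. Projections do not depend on the scale of $M$, so normalize a median eigenvalue to $1$. There are then subspaces $\cE_-$ and $\cE_+$ of dimension $d/2$ with $\|\cdot\|_M\le\|\cdot\|$ on $\cE_-$ and $\|\cdot\|_M\ge\|\cdot\|$ on $\cE_+$. Apply Lemma~\ref{lem:simplex} to $\cE_-\cap\cL^\perp$ and let $P=\conv\{z_l\}$. This polytope contains $0$ and has $M$-diameter at most $\sqrt m/4$. Put all $z_l$, and all $e_c$ with $c\in\mathcal I$, in $\cL$. Then take an increment $y$ of length $m^{3/2}$.

\item \emph{The learner makes its $i$-th call}, at a point $q$. Choose an increment $p_i\in\cE_+$ of length $\sqrt m$ that is also $M$-orthogonal to $q$ and to $\cL$. Lemma~\ref{lem:call} applies, because $\C$, $P$ and $\sigma$ lie in the span of $\cL$. It provides an atom $x_i=\sigma+p_i/2+z_{l(i)}$ and a point $u$. Add $x_i$ to $\C$, answer $u$, take $p_i$, and put $M(q-u)$ in $\cL$.

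\item \emph{The learner plays $w_t$}. Put $w_t$ in $\cL$. Let $\mathcal N$ consist of the last $m$ calls of the current epoch, or of all its calls if there are fewer. With $U=\{l(i):i\in\mathcal N\}$, and with $f_U$ and $y$ from the current epoch, return
\[
g_t=f_U-\frac{2\varepsilon}{m^2}\sum_{i\in\mathcal N}p_i-\frac3{m^3}\,y .
\]
\end{enumerate}
After round $T$, take one more increment of length $\sqrt m$. Set $w_*=\sigma$ and $\W=\conv(\C\cup\{w_*\})$. By construction, every increment is orthogonal to all other increments and to the vectors $z_l$ of all epochs.

\emph{The choices are possible.} At all times,
\[
\|\sigma\|^2\le(kT+1)m+Km^3\le3Km^3,\qquad|\cL|\le2kT+T+1+K(8m+1)\le13Km^2 .
\]
At most $48Km^3$ coordinates have $|\sigma_c|>1/4$. So each choice imposes at most $75Km^3\le d/4$ linear conditions on a space of dimension at least $d/2$, and leaves a subspace of dimension at least $d/4$. This justifies the use of Lemma~\ref{lem:simplex}. An extreme point of the intersection of such a subspace with $[-1,1]^d$ has at least $d/4$ coordinates equal to $\pm1$. Scaling it to length $r$ gives an increment.

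Increments have coordinates of size at most $2^{-8}$ and vanish where $|\sigma_c|>1/4$. Hence $\|\sigma\|_\infty\le1/2$ throughout. Together with $\|z_l\|_\infty\le1/2$, this gives $\W\subseteq[-1,1]^d$.

\emph{The answers are correct for $\W$.} Consider call $i$, with matrix $M$, query $q$ and answer $u$. We must check $\ip{q-u}{x-u}_M\le0$ when $x$ is an atom or $w_*$. For $x_1,\dots,x_i$, this holds because $u$ is the projection onto their hull. Let $\sigma_i$ be the value of $\sigma$ just after call $i$, and let $P$ be the polytope of its epoch. Every later atom, and also $w_*$, has the form $\sigma_i+z'+v$. Here $z'\in P$, possibly $z'=0$, and $v$ is a combination of increments and vertices chosen after call $i$. These are orthogonal to $M(q-u)\in\cL$, so the inequality follows from Lemma~\ref{lem:call}. The simulation is therefore the learner's actual run on $\W$. In particular, $w_t\in\W$ for all $t$.

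\emph{Each play is a convex combination of earlier atoms.} Let $p$ be the first increment taken after $w_t$ is played. It is orthogonal to $w_t$ and to all earlier atoms. Its inner product with each later atom, and with $w_*$, is at least $\|p\|^2/2$. So these later points have weight zero in any representation of $w_t\in\W$.

\emph{Each round costs $\varepsilon$.} It now suffices to show $\ip{g_t}{x_i-w_*}\ge\varepsilon$ for every atom $x_i$ created before $w_t$ is played. We have
\[
x_i-w_*=z_{l(i)}-p_i/2-(\text{the sum of all increments taken after }p_i),
\]
so the second and third terms of $g_t$ always contribute nonnegative amounts. If $x_i$ belongs to the current epoch, the increments above vanish on $\mathcal I$, and the first term contributes $\ip{f_U}{z_{l(i)}}$. There are three cases.
\begin{itemize}
\item If $i\in\mathcal N$, the first term contributes at least $\varepsilon$.
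\item If $i$ is in the current epoch but not in $\mathcal N$, then $|\mathcal N|=m$. The first term contributes at least $-\varepsilon$, and the second contributes $2\varepsilon$.
\item If $i$ is in an earlier epoch, the first term contributes at least $-2\|f_U\|_1\ge-2$, and the third contributes $3$.
\end{itemize}

\emph{The adaptive bound is small.} The quantity $S$ is a norm of the sequence $(g_t)$, so we may bound its parts separately. In an epoch containing $T_e$ plays, the vectors $f_U$ share a support of size less than $4m$. By Cauchy--Schwarz they contribute at most $\sqrt{T_e}$, and all epochs together contribute at most $\sqrt{KT}$. The rest of $g_t$ has norm at most $2\varepsilon/m+3m^{-3/2}\le4m^{-3/2}$. It contributes at most $4m^{-3/2}\sqrt{dT}=2^{11}\sqrt{KT}$. This proves the bounds on $1+S$ and $\|g_t\|$. Finally, $\|g_t\|_\infty\le\frac12+2\varepsilon+3\cdot2^{-8}\le1$.
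\end{proof}

Choosing $m$ gives the lower half of~\eqref{eq:main}.

\begin{thm}\label{thm:lower}
For all positive integers $d,T,K,k$, we have $\cR(d,T,K,k)\ge2^{-24}\Lambda$.
\end{thm}
\begin{proof}
Let $\mu=\min\{\sqrt{kT/K},(d/K)^{1/3}\}$, so that $\Lambda=\max\{1,\sqrt{\mu/k}\}$. On the segment $\W=[-e_1,e_1]$, a single loss with gradient $\pm e_1$ forces regret $1$ with $S=1$. Hence $\cR\ge1/2$, which suffices when $\mu<128k$.

Otherwise, let $m$ be a power of two in $(\mu/128,\mu/64]$. Put $d_0=2^{18}Km^3\le d$ and $T_0=\lfloor Km^2/k\rfloor\le T$. Since $m>k$, we have $T_0\ge Km^2/(2k)$. Apply Theorem~\ref{thm:instance} in the first $d_0$ coordinates and the first $T_0$ rounds, and use zero losses afterwards. This is legitimate because, for $\W\subseteq\R^{d_0}\times\{0\}$, a call involves only the corresponding parts of $\theta$ and $M$. We obtain
\[
\frac{\Reg}{1+S}\ge2^{-20}\sqrt{\frac{T_0}{Km}}\ge2^{-20}\sqrt{\frac m{2k}}\ge2^{-24}\sqrt{\frac\mu k}.\qedhere
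\]
\end{proof}

\begin{rema}{\rm
The lower-order terms in the bound of~\cite{zhao} cannot absorb this loss. Run diagonal Ada-SADMM on the constraint $w=v$, with $w$ in the cube, $v\in\W$ and $\varphi=0$. For any linear losses, summing Lemma 1 of~\cite{zhao} with $\eta=\sqrt2$ gives, up to a term that vanishes with their smoothing constant $a$,
\[
\sum_t\ip{g_t}{w_t-w_*}+\rho\Big\|\sum_t(w_{t+1}-v_{t+1})\Big\|\le2\sqrt2\,S+\frac\beta2\|w_*\|^2+\frac{\rho^2}{2\beta}.
\]
Take $K=k=1$ and $T=m^2$ in Theorem~\ref{thm:instance}, and let $\rho=5/\sqrt m$ and $\beta=m^{-2}$. The right side is then $O(m)$. Now consider any deterministic method that produces pairs $(w_t,v_t)$ with $v_t\in\W$ from one $v$-step per round. The theorem, applied to the plays $v_t$, gives an instance on which
\[
\sum_t\ip{g_t}{w_t-w_*}+\rho\sum_t\|w_t-v_t\|\ge\sum_t\ip{g_t}{v_t-w_*}\ge2^{-8}m^{3/2}.
\]
Moving the norm inside the sum thus costs a factor of order $\sqrt m$, which is of order $d^{1/6}$. This holds for all deterministic rules for $H_t$, the scalar penalty and the multipliers.}
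\end{rema}

\section{Conclusion}
We have determined, up to a logarithm, the regret that is lost when the proximal matrix is changed rarely. Staying within a factor $r$ of the adaptive bound requires
\[
K=\Omega\big(\min\{T/(kr^4),\ d/(k^3r^6)\}\big)
\]
matrices, and $K\ge\min\{T/k,d/k^3\}$ diagonal matrices give a logarithmic factor. Full matrices do not improve this trade-off by more than a logarithm.

The lower bound concerns deterministic learners and arbitrary loss sequences, and it counts a return to an earlier matrix as a change. It does not limit the error of the averaged iterate under i.i.d.\ sampling. The upper bound counts proximal steps and not the work of computing Steiner points. We leave open the trade-off for randomized learners and for learners that may reuse stored matrices.

\begin{thebibliography}{99}
\bibitem{aggarwal} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
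\bibitem{bach} F. Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.}, 2015.
\bibitem{bai} H. Bai, Y. Zhang, and L. Zhang. Online Newton step without Mahalanobis projections. arXiv:2612.36679, 2026.
\bibitem{bt} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 1987.
\bibitem{bubeck} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.
\bibitem{combettes} C. W. Combettes, C. Spiegel, and S. Pokutta. Projection-free adaptive gradients for large-scale optimization. arXiv:2009.14114, 2020.
\bibitem{duchi} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{feinberg} V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. arXiv:2302.03764, 2023.
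\bibitem{jaggi} M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{lan13} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{lan15} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 2015.
\bibitem{loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{mrbgm} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
\bibitem{mrg} D. Mart\'inez-Rubio and C. Guzm\'an. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
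\bibitem{mcmahan} H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.
\bibitem{nemirovsky} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{orabona} F. Orabona and D. P\'al. Scale-free online learning. \emph{Theoret. Comput. Sci.}, 2018.
\bibitem{ouyang} H. Ouyang, N. He, L. Tran, and A. Gray. Stochastic alternating direction method of multipliers. In \emph{ICML}, 2013.
\bibitem{sinha} M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
\bibitem{suzuki} T. Suzuki. Dual averaging and proximal gradient descent for online alternating direction multiplier method. In \emph{ICML}, 2013.
\bibitem{wang} H. Wang and A. Banerjee. Online alternating direction method. In \emph{ICML}, 2012.
\bibitem{weibel} J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
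\bibitem{woodworth} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.
\bibitem{zhao} P. Zhao, J. Yang, T. Zhang, and P. Li. Adaptive stochastic alternating direction method of multipliers. arXiv:1312.4564, 2013.
\end{thebibliography}
\end{document}
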